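# On solving trust-region and regularised subproblems without a failed factorization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Factorization methods for trust-region and regularised subproblems need safeguards, because a trial shift may make the matrix indefinite. We show that the determinant, a by-product of each factorization, removes this need. We assume exact arithmetic, a nonzero linear term and $m\ge3$ starting shifts above the optimal multiplier. Our deterministic method then uses one factorization and one solve per iteration, every factorization succeeds, and the shifts decrease monotonically to the multiplier. Convergence is superlinear in all cases, with a guaranteed R-order that tends to $3/2$ as the number $m$ of remembered shifts grows. The estimate depends on the dimension $n$, the initial error and the gap above the leftmost eigenvalue, but not on that eigenvalue's multiplicity or on proximity to the hard case. No order above $3/2$ can be guaranteed to set in within $o(\sqrt n)$ iterations by a deterministic method that never fails and uses only determinants and boundedly many solves and products per factorization.

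## 1 Introduction

Let $H$ and $M$ be real symmetric matrices of order $n$, with $M$ positive definite, and let $c\neq0$, $\Delta>0$, $\sigma>0$ and $p>2$. We consider the problems

$$\text{minimize}\quad q(x)=c^Tx+\tfrac12x^THx\quad\text{subject to}\quad\|x\|_M\le\Delta \tag{1.1}$$

and

$$\text{minimize}\quad q(x)+\tfrac{\sigma}{p}\|x\|_M^p. \tag{1.2}$$

The methods of Gay [8] and Moré and Sorensen [11] seek the optimal multiplier $\lambda_*$ by factorizing $H+\lambda M$ for a sequence of shifts. Dollar, Gould and Robinson [5] accelerate them by Taylor approximation and inverse iteration. They divide the real line into the shifts $\mathcal G$ above $\lambda_*$, the shifts $\mathcal L$ between the rightmost admissible pole and $\lambda_*$, and the remainder $\mathcal N$. Their estimates from $\mathcal G$ overshoot, so the iterates may alternate between $\mathcal G$ and $\mathcal N$. On the example GROWTHLS, five of fourteen factorizations fail in this way, and they doubt that such behaviour can be improved in general. Their superlinear rate in the hard case requires a good shift and a starting vector that is not orthogonal to the leftmost eigenspace.

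We ask whether it is necessary to leave $\mathcal G$ at all. *Can $\lambda_*$ be approached superlinearly from the right, with no failed factorization and no starting vector, and if so how fast?* For (1.1), all iterates of such a method are feasible. We show that it can be done, and that the limiting order is $3/2$ in a sense made precise in §4.

The extra information we use is the determinant. Monotone iterations on the characteristic polynomial are classical, among them the secant search [3] and the Laguerre and quasi-Laguerre methods [6, 13]. They converge only linearly to a multiple root unless its multiplicity is supplied, and overestimating the multiplicity forfeits monotonicity. Louis and Vempala [10] use higher derivatives to find the largest root from $O(\log n\log(1/\epsilon))$ values, again at a linear rate. The shifts of Garber and Hazan [7] stay on the definite side with high probability, and also converge linearly. Other approaches to (1.1) use dense linear algebra [15], an eigenproblem of order $2n$ [1], or a single factorization and an extended Krylov subspace [2]. We know of no earlier method that is guaranteed both to remain in $\mathcal G$ and to converge superlinearly in all cases.

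In §2 we derive one-sided bounds for the leftmost eigenvalue and for the secular function. The method is analysed in §3, its order is shown to be essentially best possible in §4, and we conclude in §5. Arithmetic is exact throughout, and monotone scalar equations are assumed to be solved exactly.

**Notation:** The pencil $(H,M)$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$, and $z_i=-\lambda_i$. The multiplicity of $\lambda_1$ is $\mu$, and $\Gamma=\lambda_{\mu+1}-\lambda_1$ is its gap, with $\Gamma=\infty$ if $\mu=n$. Shifts are written $\nu_j$, and their errors $\epsilon_j=\nu_j-\lambda_*$. For a fixed integer $m\ge3$ we put $\vartheta=n^{-1/(m-1)}$.

## 2 Theoretical considerations

### 2.1 The multiplier

For $\lambda>z_1$, let $(H+\lambda M)x(\lambda)=-c$. Expansion in $M$-orthonormal eigenvectors gives

$$\psi(\lambda):=-c^Tx(\lambda)=\sum_{i=1}^n\frac{\gamma_i^2}{\lambda-z_i},\qquad \pi(\lambda):=\|x(\lambda)\|_M^2=-\psi'(\lambda),$$

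where the $\gamma_i$ are not all zero. Thus $\pi$ is convex and strictly decreasing, and one solve provides both $\psi$ and $\psi'$.

Let $\tau(\lambda)=\Delta^2$ for (1.1) and $\tau(\lambda)=(\lambda/\sigma)^{2/(p-2)}$ for (1.2). The optimality conditions [5, §2] show that

$$\lambda_*=\inf\{\lambda\ge0:\ \lambda>z_1,\ \pi(\lambda)\le\tau(\lambda)\}. \tag{2.1}$$

In particular, the right-hand limit $\pi(\lambda_*+)$ is at most $\tau(\lambda_*)$. We call the case $\lambda_*=z_1$ *hard*.

For the rest of this section, we fix shifts $\nu_{k+1-m}>\dots>\nu_k>\lambda_*$. Sums and products over $j$ run through these $m$ indices, and

$$\Pi(y)=\prod_j(\nu_j-y),\qquad \Omega=\Pi(\lambda_*)=\prod_j\epsilon_j.$$

On $(-\infty,\nu_k)$, the polynomial $\Pi$ is positive, decreasing and convex.

### 2.2 Bounds on the leftmost eigenvalue from determinants

For $z<\nu_k$, define

$$g(z)=\int_{-\infty}^z\frac{dy}{\Pi(y)},\qquad h(z)=\int_{-\infty}^z\frac{y\,dy}{\Pi(y)}.$$

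Let $a_j=\prod_{j'\ne j}(\nu_{j'}-\nu_j)^{-1}$. Since $m\ge3$, we have $\sum_j a_j=\sum_j a_j\nu_j=0$, and partial fractions give

$$g(z)=-\sum_j a_j\log(\nu_j-z),\qquad h(z)=-\sum_j a_j\nu_j\log(\nu_j-z).$$

As $\det(H+\lambda M)=\det M\prod_i(\lambda-z_i)$, we can therefore compute

$$\begin{aligned}
S_g&:=\sum_i g(z_i)=-\sum_j a_j\log\det(H+\nu_jM),\\
S_h&:=\sum_i h(z_i)=-\sum_j a_j\nu_j\log\det(H+\nu_jM).
\end{aligned}\tag{2.2}$$

We shall also use the elementary estimate

$$\frac{(v+D)^{1-m}}{m-1}\le g(a-v)\le\frac{v^{1-m}}{m-1}\qquad(v\ge0), \tag{2.3}$$

which holds whenever $a<\nu_j\le a+D$ for all $j$.

The function $g$ increases from $0$ to $\infty$, so there are unique points $\nu_k>\xi_1>\dots>\xi_n$ with

$$l\,g(\xi_l)=S_g. \tag{2.4}$$

The point $\xi_1$ generalizes the secant step, and is a divided-difference relative of the step in [10]. It is a poor bound when $\mu>1$. To improve it, we use a bound on an interior eigenvalue to sharpen a bound on the extreme one, as in the inequalities of Temple and Lehmann [14, Ch. 10].

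**Lemma 2.1** We have $z_l\le\xi_l$ for every $l$. Let $2\le l\le n$ and $G=h-\xi_lg$, and if $l<n$ suppose that $z_{l+1}\le b_{l+1}\le\xi_l$. Then the equation

$$G(\beta_l)=S_h-\xi_lS_g-(l-1)G(\xi_l)-(n-l)G(b_{l+1}), \tag{2.5}$$

whose last term is absent if $l=n$, has a unique root $\beta_l\in[\xi_l,\nu_k)$. Moreover $z_1\le\beta_l$.

**Proof.** The first claim follows from $l\,g(z_l)\le S_g$. Since $G'(y)=(y-\xi_l)/\Pi(y)$, the function $G$ decreases on $(-\infty,\xi_l]$ and increases to infinity on $[\xi_l,\nu_k)$. Hence $G(z_i)\ge G(\xi_l)$ for all $i$, and $G(z_i)\ge G(b_{l+1})$ for $i>l$. As $S_h-\xi_lS_g=\sum_iG(z_i)$, the right-hand side of (2.5) is at least $G(z_1)$, and so at least $G(\xi_l)$. The result follows. □

Every one of these bounds is valid, so we need not guess the multiplicity. We simply take

$$\beta=\min(\xi_1,\beta_2,\dots,\beta_n)\in[z_1,\nu_k). \tag{2.6}$$

**Lemma 2.2** Suppose that $\mu<n$.

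(i) If $\nu_{k+1-m}-z_1\le\Gamma(2n)^{-1/(m-1)}$, then $\xi_{\mu+1}\le z_1-(\nu_k-z_1)/(2mn)$.

(ii) If $z_{\mu+1}\le b_{\mu+1}\le z_1-u$ for some $u>0$, and $\rho=\Pi(z_1)/u^m$, then
$$\beta-z_1\le u\left(n\rho+\sqrt{2n\rho}\right).$$

**Proof.** Let $F=\sum_{i>\mu}g(z_i)$, so that $S_g=\mu g(z_1)+F$.

(i) By (2.3), $g(z_1)\ge2n\Gamma^{1-m}/(m-1)\ge2F$. Hence $(\mu+1)g(\xi_{\mu+1})\le(\mu+\frac12)g(z_1)$, and so

$$g(z_1)-g(\xi_{\mu+1})\ge g(z_1)/(2n).$$

The inequality $\Pi(z_1-v)\le\Pi(z_1)\big(1+v/(\nu_k-z_1)\big)^m$ for $v\ge0$ gives $g(z_1)\ge(\nu_k-z_1)/(m\Pi(z_1))$. The claim follows because $g'\le1/\Pi(z_1)$ to the left of $z_1$.

(ii) Write $\xi=\xi_\mu\ge z_1$ and $b=b_{\mu+1}$. We have $\mu[g(\xi)-g(z_1)]=F\le nu^{1-m}$ by (2.3), and $g'\ge1/\Pi(z_1)$ to the right of $z_1$. Thus

$$\xi-z_1\le\Pi(z_1)F\le un\rho. \tag{2.7}$$

This suffices if $\mu=1$. Otherwise, (2.5) with $l=\mu$ reads

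$$G(\beta_\mu)-G(\xi)=\mu[G(z_1)-G(\xi)]+\sum_{i>\mu}G(z_i)-(n-\mu)G(b).$$

The first two terms on the right have a non-positive sum, since

$$\mu[G(z_1)-G(\xi)]=\mu\int_{z_1}^{\xi}\frac{\xi-y}{\Pi(y)}\,dy\le(\xi-z_1)F\le-\sum_{i>\mu}G(z_i).$$

For $y\le b$ we have $(\xi-y)/\Pi(y)\le(z_1-y)^{1-m}$, and therefore $-G(b)\le u^{2-m}$. It follows that

$$\frac{(\beta_\mu-\xi)^2}{2\Pi(z_1)}\le G(\beta_\mu)-G(\xi)\le nu^{2-m}.$$

Adding the resulting bound on $\beta_\mu-\xi$ to (2.7) completes the proof. □

Notice that only a square root is lost, however large the multiplicity may be.

### 2.3 An over-estimate of the secular function

Given a bound on the spectrum, Gauss–Radau quadrature over-estimates the secular function [9]. We use a simple multi-point variant. Let $P$ be the polynomial of degree at most $2m-1$ that matches $\psi$ and $\psi'$ at the $m$ shifts, and let $-A$ be its coefficient of $\lambda^{2m-1}$. For $z<\lambda\le\nu_k$, define

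$$R(\lambda,z)=\frac{2\Pi(\lambda)|\Pi'(\lambda)|}{\lambda-z}+\frac{\Pi(\lambda)^2}{(\lambda-z)^2},$$

and let

$$\bar\pi(\lambda)=-P'(\lambda)+A\,R(\lambda,\beta). \tag{2.8}$$

**Lemma 2.3** On $(\beta,\nu_k]$, the function $\bar\pi$ decreases strictly from infinity to $\pi(\nu_k)$, and $\bar\pi\ge\pi$. Furthermore, if $\max(\beta,\lambda_*)<\lambda<\nu_k$ and

$$R(\lambda,\beta)-R(\lambda,z_i)\le\frac{2(\lambda-\lambda_*)\Pi(z_i)^2}{(\lambda-z_i)^3} \tag{2.9}$$

for every $i$, then $\bar\pi(\lambda)\le\tau(\lambda)$. Condition (2.9) holds for any $i$ such that

$$R(\lambda,\beta)\le2(\lambda-\lambda_*)(\lambda-z_i)^{2m-3}. \tag{2.10}$$

**Proof.** The Hermite interpolant of $1/(\lambda-z)$ is $[1-\Pi(\lambda)^2/\Pi(z)^2]/(\lambda-z)$. Summing over the poles of $\psi$ and differentiating, we find that

$$A=\sum_i\frac{\gamma_i^2}{\Pi(z_i)^2}>0,\qquad \bar\pi(\lambda)-\pi(\lambda)=\sum_i\frac{\gamma_i^2}{\Pi(z_i)^2}\big[R(\lambda,\beta)-R(\lambda,z_i)\big].$$

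Since $R$ increases with $z$ and vanishes at $\lambda=\nu_k$, we have $\bar\pi\ge\pi$, with equality at $\nu_k$.

The Newton form of $P$ is a non-negative combination of products of factors $\nu_j-\lambda$, so $P$ is convex for $\lambda\le\nu_k$. As $R(\cdot,\beta)$ decreases strictly from infinity, so does $\bar\pi$.

If (2.9) holds for every $i$, the convexity of $\pi$ gives

$$\bar\pi(\lambda)\le\pi(\lambda)+(\lambda-\lambda_*)|\pi'(\lambda)|\le\pi(\lambda_*+)\le\tau(\lambda_*)\le\tau(\lambda).$$

Finally, (2.10) implies (2.9) because $R\ge0$ and $\Pi(z_i)\ge(\lambda-z_i)^m$. □

For $\max(\beta,\lambda_*)<\lambda<\nu_k$, we have $\Pi(\lambda)\le\Omega$ and $|\Pi'(\lambda)|\le m\Omega/\epsilon_k$. Hence

$$R(\lambda,\beta)\le\frac{2m\Omega^2}{\epsilon_k(\lambda-\beta)}+\frac{\Omega^2}{(\lambda-\beta)^2}. \tag{2.11}$$

## 3 Algorithmic considerations

### 3.1 The method and its global convergence

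Starting shifts may be taken above any known upper bound on $\lambda_*$, such as those in [5, §§3.3.2, 3.4].

> **Algorithm 3.1: Approach $\lambda_*$ from the right**
>
> Given $\nu_0>\dots>\nu_{m-1}>\lambda_*$, factorize and solve at each of these shifts. Set $b_l=\infty$ for all $l$.
>
> For $k=m-1,m,\dots$
>
> 1. Using the last $m$ shifts, compute $S_g$, $S_h$ and the $\xi_l$ from (2.2) and (2.4). Set $b_l\leftarrow\min(b_l,\xi_l)$ for all $l$.
> 2. Compute $\beta$ from (2.5)–(2.6), and $\bar\pi$ from (2.8).
> 3. Let $\nu_{k+1}$ be the least $\lambda\ge0$ in $(\beta,\nu_k]$ for which $\bar\pi(\lambda)\le\tau(\lambda)$.
> 4. Factorize $H+\nu_{k+1}M$, record its determinant and compute $x(\nu_{k+1})$. Stop if $\nu_{k+1}=0$ or $\pi(\nu_{k+1})=\tau(\nu_{k+1})$.

Besides the factorization and solve, an iteration requires $O(n)$ monotone scalar equations, each with $O(m)$ terms. If the algorithm stops, we regard all later errors as zero.

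**Theorem 3.1** Every factorization in Algorithm 3.1 succeeds. The shifts decrease strictly and satisfy $\nu_k\ge\lambda_*$ and $\|x(\nu_k)\|_M^2\le\tau(\nu_k)$. The algorithm stops precisely when it reaches $\lambda_*$, and for all $k\ge m-1$

$$\epsilon_{k+1}\le\left(1-\tfrac13\vartheta\right)\epsilon_{k+1-m}. \tag{3.1}$$

**Proof.** Suppose that $\nu_k>\lambda_*$. Step 1 ensures that $z_{l+1}\le b_{l+1}\le\xi_{l+1}<\xi_l$, so Lemma 2.1 applies. Since $\bar\pi(\nu_k)=\pi(\nu_k)<\tau(\nu_k)$, Lemma 2.3 shows that $\nu_{k+1}$ exists, that $z_1\le\beta<\nu_{k+1}<\nu_k$, and that $\pi(\nu_{k+1})\le\tau(\nu_{k+1})$. All claims but (3.1) now follow from (2.1).

Let $D=\epsilon_{k+1-m}$ and $z=\lambda_*+(1-\vartheta)D$. We claim that $\xi_1\le z$. This is clear if $z\ge\nu_k$. Otherwise substitute $y=z+\vartheta(y'-\lambda_*)$ in the integral for $g(z)$. As $\epsilon_j\le D$, we have $\nu_j-y\le\vartheta(\nu_j-y')$, and thus

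$$g(z)\ge\vartheta^{1-m}g(\lambda_*)=n\,g(\lambda_*)\ge S_g.$$

Now put $d=\vartheta D/3$ and $\lambda=\lambda_*+D-d$. We must show that $\nu_{k+1}\le\lambda$, and may assume that $\lambda<\nu_k$. Then $0<\nu_j-\lambda\le d$ for all $j$, while $\lambda-\beta\ge2d$ and $\lambda-z_i\ge\lambda-\lambda_*\ge2d$. Consequently

$$R(\lambda,\beta)\le(m+\tfrac14)d^{2m-2}\le2(2d)^{2m-2}.$$

Hence (2.10) holds for all $i$, and $\nu_{k+1}\le\lambda$. □

For $n\ge2$ and $m=\lceil\log n\rceil+2$, the error therefore falls below $\epsilon\le\epsilon_0/2$ within $O(\log n\,\log(\epsilon_0/\epsilon))$ factorizations, whatever the spectrum.

### 3.2 Superlinear convergence

Let $\zeta=\lambda_*-z_1\ge0$ measure the distance from the hard case. We begin with an estimate that deteriorates as $\zeta$ shrinks.

**Lemma 3.2** If $\epsilon_{k+1-m}\le w\le\vartheta\zeta/2$, then

$$\epsilon_{k+1}\le(m+1)\,w^{2-2m}\,\Omega^2/\epsilon_k.$$

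**Proof.** By (2.3) with $a=\lambda_*$,

$$g(\lambda_*-w)\ge\frac{(2w)^{1-m}}{m-1}\ge\frac{n\zeta^{1-m}}{m-1}\ge n\,g(z_1)\ge S_g.$$

So $\beta\le\lambda_*-w$. For $\lambda_*<\lambda<\nu_k$, (2.11) then gives $R(\lambda,\beta)\le(2m+1)\Omega^2/(\epsilon_kw)$, while $\lambda-z_i\ge w$. Thus (2.10) holds for all $i$ once $\lambda-\lambda_*$ reaches the stated bound. If that bound is at least $\epsilon_k$, there is nothing to prove. □

Our main result does not involve $\zeta$. Let $t_m>1$ be the root of

$$t^{-1}+t^{-2}+\dots+t^{-m}=2.$$

Then $t_3\approx1.23$, $t_4\approx1.35$, and $t_m$ increases to $3/2$.

**Theorem 3.3** There is a constant $C_m$, depending only on $m$, such that the errors of Algorithm 3.1 satisfy

$$\epsilon_k\le\epsilon_0\,2^{-t_m^{\,k-k_0}}\quad\text{for all }k\ge k_0,\qquad\text{where}\quad k_0\le C_m\,n^{1/(m-1)}\log\left(2n+\frac{\epsilon_0}{\Gamma}\right).$$

**Proof.** If $\mu=n$, then $\beta=z_1$ and $\bar\pi=\pi$, and the first iteration finds $\lambda_*$. So let $\mu<n$. Write $t=t_m$ and $\Lambda=n^{1/(m-1)}\log(2n+\epsilon_0/\Gamma)$, and allow implied constants to depend on $m$.

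By (3.1), there is an index $k_1=O(\Lambda)$, with $k_1\ge m-1$, for which

$$\epsilon_{k_1+1-m}\le r:=\tfrac12\Gamma(2n)^{-1/(m-1)}.$$

We may assume that $\epsilon_{k_1}>0$. Define

$$u=\frac{\epsilon_{k_1}}{2mn},\qquad\kappa=2^{m+10}n,\qquad s=\frac u\kappa,\qquad s'=\frac{\vartheta s}{2(m+1)}.$$

The ratio $\epsilon_{k_1}/s'$ is bounded by a polynomial in $n$. Hence (3.1) also provides $k_0=O(\Lambda)$ with $k_0\ge k_1$ and $\epsilon_{k_0+1-m}\le s'/2$.

Put $v_j=2^{-t^{j-k_0}}$. Then $\epsilon_j\le s'v_j$ for $k_0+1-m\le j\le k_0$. Moreover, for each $k$,

$$v_j=v_{k+1}^{\,t^{j-k-1}},\qquad\sum_jt^{j-k-1}=2,\qquad\prod_jv_j=v_{k+1}^2. \tag{3.2}$$

Since $s'\le s\le\epsilon_0$, it suffices to prove that $\epsilon_k\le sv_k$ for all $k\ge k_0$. There are two cases.

*Case 1: $\zeta>s$.* Suppose that $\epsilon_j\le s'v_j$ at the current $m$ shifts. Lemma 3.2, with $w=\vartheta s/2=(m+1)s'$, gives

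$$\epsilon_{k+1}\le(m+1)w\prod_j\frac{\epsilon_j}{w}\le(m+1)^{1-m}w\,v_{k+1}^2\le s'v_{k+1},$$

and the result follows by induction.

*Case 2: $\zeta\le s$.* Now $\zeta\le r$, so Lemma 2.2(i) applies at iteration $k_1$. From then on, $b_{\mu+1}\le z_1-u$.

Suppose that $\epsilon_j\le sv_j$ at the current shifts, and let

$$\eta=sv_{k+1},\qquad\lambda=\lambda_*+\eta,\qquad\ell=\lambda-z_1=\zeta+\eta.$$

We must show that $\nu_{k+1}\le\lambda$, and may assume that $\eta<\epsilon_k$. Let $w=\max(v_{k+1},\zeta/s)\le1$. By (3.2), $\nu_j-z_1=\epsilon_j+\zeta\le2s\,w^{t^{j-k-1}}$. Therefore

$$\Omega\le s^{m-2}\eta^2,\qquad\Pi(z_1)\le(2s)^mw^2\le2^ms^{m-2}\ell^2. \tag{3.3}$$

In Lemma 2.2(ii) we thus have $n\rho\le n(2/\kappa)^m\le1$, so that

$$\beta-z_1\le3\left(n\,u^{2-m}\Pi(z_1)\right)^{1/2}\le\tfrac18\left(2^{-m}s^{2-m}\Pi(z_1)\right)^{1/2}.$$

Combining this with (3.3) and $\Omega\le\Pi(z_1)$, we obtain

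$$\beta-z_1\le\frac\ell8,\qquad(\beta-z_1)\frac{\Omega}{\Pi(z_1)}\le\frac\eta8. \tag{3.4}$$

In particular, $\lambda-\beta\ge7\ell/8\ge7\eta/8>0$. It remains to verify (2.9).

For $i>\mu$, we have $\lambda-z_i\ge\Gamma\ge\kappa s$. Then (2.11) and (3.3) give

$$R(\lambda,\beta)\le3m\,\Omega^2/\eta^2\le3m\,s^{2m-3}\eta\le2\eta\,\Gamma^{2m-3},$$

which implies (2.10).

For $i\le\mu$, we have $z_i=z_1$. If $z\in[z_1,\beta]$, the convexity of $\Pi$ shows that

$$\frac{\partial R}{\partial z}(\lambda,z)=\frac{2\Pi(\lambda)\big[\Pi(\lambda)+(\lambda-z)|\Pi'(\lambda)|\big]}{(\lambda-z)^3}\le\frac{2\Pi(\lambda)\Pi(z)}{(\lambda-z)^3}\le\frac{3\Omega\,\Pi(z_1)}{\ell^3}.$$

Integrating and using (3.4), we find that

$$R(\lambda,\beta)-R(\lambda,z_1)\le\tfrac38\,\eta\,\Pi(z_1)^2/\ell^3,$$

which implies (2.9). Lemma 2.3 now gives $\nu_{k+1}\le\lambda$, and the induction is complete. □

The data $c$, $\Delta$, $\sigma$ and $p$ enter this estimate only through $\epsilon_0$. It therefore covers the easy, nearly hard and hard cases at once.

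Individual problems may converge faster. If $\zeta>0$, Lemma 3.2 gives $\epsilon_{k+1}=O(\epsilon_k\epsilon_{k-1}^2\cdots\epsilon_{k+1-m}^2)$. The R-order [12, §9.2] is then at least the positive root of $t^m=t^{m-1}+2(t^{m-2}+\dots+1)$. This is about $2.27$ for $m=3$, and tends to $1+\sqrt2$.

### 3.3 Recovering a minimizer

In the hard case we also need an approximate null vector. Following Gay [8], we take it from the factors. Let $H+\nu_kM=LDL^T$ in a fixed pivot order, with $L$ unit lower triangular. Let $d_i$ be the smallest pivot, and solve $L^Tw=e_i$, where $e_i$ is the $i$th unit vector. Choose $\alpha$ so that $\hat x=x(\nu_k)+\alpha w$ satisfies $\|\hat x\|_M^2=\tau(\nu_k)$.

**Theorem 3.4** For a fixed problem, the better of $x(\nu_k)$ and $\hat x$ has an objective value within $O(\epsilon_k)$ of the optimal one.

**Proof.** If $\zeta>0$, then $x(\lambda)$ is smooth near $\lambda_*$ and $x(\lambda_*)$ is optimal. So suppose that $\zeta=0$. As in [11], consider

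$$\Phi(y)=q(y)+\tfrac12\nu_k\big(\|y\|_M^2-\tau(\nu_k)\big)+\varphi,$$

where $\varphi=0$ for (1.1) and $\varphi=(\sigma/p)\tau(\nu_k)^{p/2}$ for (1.2). This function does not exceed the objective at any feasible point; for (1.2) this follows from the convexity of $v\mapsto v^{p/2}$. It equals the objective at $\hat x$, and it is minimized at $x(\nu_k)$. The error at $\hat x$ is therefore at most

$$\Phi(\hat x)-\Phi(x(\nu_k))=\tfrac12\alpha^2d_i\le2\tau(\nu_k)\,d_i/\|w\|_M^2.$$

Since $w$ has an entry equal to one, $\|w\|_M$ is bounded away from zero. Consider the first singular leading block of $H+\lambda_*M$. The corresponding pivot of $H+\lambda M$ is a ratio of leading minors, whose numerator vanishes at $\lambda_*$ and whose denominator does not. Hence $d_i=O(\epsilon_k)$. □

The computable lower bound $\Phi(x(\nu_k))$ supplies a stopping test.

## 4 The best possible order

Consider the problems (1.1) with $M=I$, $\Delta=1$, $0<\|c\|\le1$ and $\|H\|<2$. We allow any deterministic method that knows $n$ and $c$, and learns about $H$ only as follows.

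* At step $k=0,1,\dots$ it chooses $\nu_k$, factorizes $H+\nu_kI$ and receives the determinant.
* It may then perform up to $N$ operations on vectors of its choice. Each is a product with $H$, or a solve with any of the factorizations so far.

Its memory and other computations are unrestricted. We call it *failure-free* if $H+\nu_kI$ is positive definite at every step on every such problem. Algorithm 3.1, started in $[3,4]$, is failure-free with $N=1$.

To bound the speed of such methods, we perturb the characteristic polynomial by one that vanishes at all previous shifts. This device is familiar from the theory of optimal root-finding [4]. Here we must also keep all the roots real and hide the change from the solves.

**Theorem 4.1** For all integers $K,N\ge1$, there is a hard-case problem of the above form, with $n=(K+2)(NK+1)$ and $\Gamma>1$, on which every failure-free method has

$$\epsilon_k\ge96^{\,1-(3/2)^k}\quad\text{for }0\le k\le K.$$

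If the determinants are withheld, then $\epsilon_k\ge1$ for $0\le k\le K$.

**Proof.** Let $T_K$ be the Chebyshev polynomial of degree $K$, and let $f(y)=y^2T_K(2y+3)$. This has a double zero at $0$ and $K$ zeros in $(-2,-1)$. Let $H_0$ be diagonal with entries $-1-y$, where $y$ runs through these $K+2$ zeros. Let $H$ be the direct sum of $NK+1$ copies of $H_0$, and let $c$ be an eigenvector of norm $\frac12$ for a positive eigenvalue. Then $\|H\|=1$, $\Gamma>1$ and $\lambda_*=-\lambda_1=1$.

Put $\delta_j=\min(\epsilon_j,1)$. The first shift does not depend on $H$, so $\nu_0\ge2$ and $\delta_0=1$.

Fix $1\le k\le K$. Before choosing $\nu_k$, the method has operated on at most $NK$ vectors. Hence there is an invariant subspace $W$, orthogonal to all of them, on which $H$ has the same spectrum as $H_0$. Altering $H$ within $W$ changes none of the products or solves. Define

$$\tilde f(y)=f(y)-\tfrac12T_{K-k}(2y+3)\prod_{j=0}^{k-1}\frac{\epsilon_j-y}{\epsilon_j+2}.$$

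This has the same degree and leading coefficient as $f$.

On $[-2,-1]$, the subtracted term has modulus at most $\frac12$. But $f$ alternates in sign, with modulus at least one, at the $K+1$ extreme points of $T_K(2y+3)$. Thus $\tilde f$ has $K$ zeros in $(-2,-1)$. Also $\tilde f(-1)>0$, $\tilde f(0)<0$ and $\tilde f(1)>0$. Its remaining zeros are therefore one in $(-1,0)$ and one, say $\eta$, in $(0,1)$. Since $\tilde f(\epsilon_j)=f(\epsilon_j)>0$, we have $\eta<\epsilon_j$ for all $j<k$.

Obtain $\tilde H$ from $H$ by replacing the eigenvalues on $W$ with $-1-y$, where $y$ runs through the zeros of $\tilde f$. Then $\|\tilde H\|<2$. All previous factorizations still succeed, and they return the same determinants. The method thus chooses the same $\nu_k$ for $\tilde H$. As it may not fail, $\delta_k\ge\eta$.

We now argue by induction that $\delta_k\ge96^{1-(3/2)^k}$. If $\eta\ge\frac12\min_{j<k}\delta_j$, then

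$$\delta_k\ge\tfrac12\,96^{1-(3/2)^{k-1}}\ge96^{1-(3/2)^k}.$$

Otherwise $(\epsilon_j-\eta)/(\epsilon_j+2)\ge\delta_j/6$ for all $j<k$. Also $2\eta+3\le4$, so the Chebyshev recurrence gives $T_K(2\eta+3)\le8^kT_{K-k}(2\eta+3)$. The equation $\tilde f(\eta)=0$ then yields

$$\eta^2\ge\tfrac12\,48^{-k}\prod_{j<k}\delta_j\ge96^{-k}\,96^{\,k+2-2(3/2)^k},$$

as required.

Finally, suppose that the determinants are withheld and that $\nu_j\ge2$ for $j<k$. One eigenvalue on $W$ may then be moved to any point of $(-2,-1)$ without detection. Hence $\nu_k\ge2$. □

**Corollary 4.2** Fix $N$. Suppose that, on all the above problems with $\Gamma\ge1$, a failure-free method satisfies $\epsilon_k\le C\,2^{-t^{k-k_0(n)}}$ for $k\ge k_0(n)$, where $C$ is a constant and $k_0(n)=o(\sqrt n)$. Then $t\le3/2$. Conversely, every $t\in(1,3/2)$ is achieved by Algorithm 3.1 for some $m$.

**Proof.** For the problem in Theorem 4.1 we have $k_0(n)=o(K)$. Comparing the two bounds at $k=K$ gives $t^{K-o(K)}=O((3/2)^K)$, and so $t\le3/2$. For the converse, apply Theorem 3.3 with $m\ge4$ and $t_m\ge t$. Then $k_0(n)=O(n^{1/3}\log n)$. □

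Some restriction on $k_0(n)$ is necessary, because $n$ determinants identify the characteristic polynomial.

## 5 Comments and conclusions

We have shown that (1.1) and (1.2) can be solved entirely from the right of $\lambda_*$. The method needs no safeguarding interval, no test for the hard case and no starting vector. Its superlinear estimate is uniform across the easy, nearly hard and hard cases, and its limiting order $3/2$ cannot be improved in the model of §4.

The guarantee has a price. Given a suitable vector and shift, the inverse iteration in [5] has a higher local order in the hard case. Our gap-free count also exceeds that of bisection by a factor of order $\log n$. We therefore make no claim that Algorithm 3.1 needs fewer factorizations on typical problems, and we have not tested it numerically. The sums (2.2) are divided differences and will suffer from cancellation when the shifts cluster, so an implementation would have to allow for rounding errors.

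Theorem 4.1 does not cover randomized methods, or methods that choose their shifts by inspecting individual pivots or the columns of the factors. It would be interesting to know whether the pivots alone permit an order above $3/2$.
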